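# Neyman–Pearson learnability, minimum volume sets and one-sided uniform convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anomaly detection and in confidence set estimation, one seeks a region that is small under a reference distribution $\mu$ and likely under an unknown, arbitrary distribution $P$. We determine when such a region can be learned as well as the best member of a given class $\mathcal C$. Finite VC dimension is known to suffice, but it is not necessary. We show that the problem is learnable if and only if $\mathcal C$ obeys a one-sided uniform law of large numbers under $\mu$ alone. For every class and every $\mu$, the rate in this law is the minimax rate, up to one logarithmic factor and a nearly parametric term. The same rate holds for adversarial sequences. We also obtain an exact formula for the best volume ratio that a learned confidence set can guarantee against $\mathcal C$.

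**Keywords:** Neyman–Pearson classification, minimum volume sets, learnability, improper learning, empirical processes, minimax lower bounds.

## 1 Introduction

Neyman–Pearson (NP) classification treats its two classes differently. The probability of flagging a point from the null distribution $\mu$ must stay below a level $\alpha$. Subject to this, one maximizes the probability of flagging a point from the alternative $P$.

The two distributions are often understood very differently as well. In a detection problem, the background noise can be simulated at will, while the signal may be singular or chosen by an opponent. In confidence set estimation, $\mu$ is simply the volume and $P$ is the law of the data. It is then natural to fix $\mu$ and to assume nothing about $P$.

Which benchmark classes $\mathcal C$ can be matched in this setting, and with how many observations? The standard analysis needs uniform convergence under every $P$, that is, finite VC dimension. This condition ignores $\mu$, and Gao et al. (2025b) observe that it does not appear to be necessary. To our knowledge, no necessary and sufficient condition was known. We show that the answer is given by

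$$
\Delta_n=\mathbb E\sup_{C\in\mathcal C}\big(\mu_n(C)-\mu(C)\big),
$$

where $\mu_n$ is the empirical measure of $n$ points drawn from the *null*. First, we construct a learner whose two errors exceed their targets by at most $\Delta_n$, whatever $P$ may be. Second, we show that no learner does substantially better, for any pair $(\mathcal C,\mu)$.

Section 2 sets up the problem. Section 3 reviews earlier work and defines the learner. The main theorems are stated in Section 4, and Section 5 applies them to minimum volume sets. Proofs are collected in the Appendix.

We write $Qf=\int f\,dQ$. The letter $K$ denotes a universal constant whose value may change from line to line.

## 2 Neyman–Pearson classification

### 2.1 Tests and learners

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$, and let $\mathcal C$ be a class of measurable sets that contains $\emptyset$. We make the usual measurability assumption that $\mathcal C$ is image admissible Suslin (Dudley, 1999), so that all suprema below are universally measurable.

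A *test* is a universally measurable function $\psi:\mathcal X\to[0,1]$. Its *size* is $\mu\psi$ and its *power* is $P\psi$. The benchmark at level $\alpha\in[0,1]$ is

$$
\pi_\alpha(P)=\sup_{C\in\mathcal C_\alpha}P(C),\qquad \mathcal C_\alpha=\{C\in\mathcal C:\mu(C)\le\alpha\}.
$$

A *learner* maps an i.i.d. sample $X_1,\dots,X_n$ from $P$ to a test. It may be randomized and may depend on $\mathcal C$, $\mu$ and $\alpha$. It may be improper, meaning that its output need not belong to $\mathcal C$. An unknown $\mu$ is treated in Section 4.4.

**Definition 2.1.** The *minimax error* $\varepsilon_n$ is the infimum of all $\varepsilon\ge0$ such that, for every $\alpha\in[0,1]$, some learner satisfies

$$
\mathbb E\,\mu\psi\le\alpha+\varepsilon\quad\text{and}\quad \mathbb E\,P\psi\ge\pi_\alpha(P)-\varepsilon\qquad\text{for all }P. \tag{2.1}
$$

The pair $(\mathcal C,\mu)$ is *learnable* if $\varepsilon_n\to0$.

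An additive tolerance on the size is of little use when $\alpha$ is small. We therefore also consider a hard budget $\beta>0$, and define

$$
R_n(\alpha,\beta)=\inf\ \sup_P\big(\pi_\alpha(P)-\mathbb E\,P\psi\big)_+ .
$$

Here the infimum is over learners that always satisfy $\mu\psi\le\beta$. The case $\beta=\alpha$ is exact control of the type I error.

### 2.2 Complexity under the null

Let $Y_1,Y_2,\dots$ be i.i.d. with law $\mu$, and let $\mu_m$ be the empirical measure of the first $m$. Besides $\Delta_m$, we use

$$
a_m(\alpha)=\mathbb E\sup_{C\in\mathcal C_\alpha}\mu_m(C)\ \le\ \alpha+\Delta_m .
$$

This is the expected largest fraction of a null sample that a set of level $\alpha$ can capture. Since $\mu_{m+1}$ is the average of its leave-one-out versions, both $\Delta_m$ and $a_m(\alpha)$ are non-increasing in $m$. Put

$$
a(\alpha)=\lim_{m\to\infty}a_m(\alpha),\qquad 
\kappa(\alpha,\beta)=\beta\,\min\{m\ge1:a_m(\alpha)\le\beta\},
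$$

with $\min\emptyset=\infty$. None of these quantities involves $P$.

## 3 Neyman–Pearson classification via perturbation

### 3.1 Earlier results and new ingredients

Cannon et al. (2002) and Scott and Nowak (2005) analyzed constrained empirical risk minimization over VC classes. Scott and Nowak (2006) did the same for minimum volume sets. Rigollet and Tong (2011) obtained exact control of the level for convex combinations of finitely many classifiers. Kalan and Kpotufe (2024) studied distribution-free minimax rates for VC classes. Larger classes are usually handled by bracketing, with conditions on $P$ (see Polonik, 1997).

Less is known about necessary conditions. In a related model of learning density levels, Ben-David and Lindenbaum (1997) proved that finite VC dimension suffices and that covering numbers give lower bounds. Covering numbers characterize classification under one fixed distribution (Benedek and Itai, 1991). More recently, Gao et al. (2025a,b) studied improper, volume-competitive learning under arbitrary distributions. They obtained a guarantee against well-conditioned convex sets, a class of infinite VC dimension.

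Together with Theorem 4.3 below, the following examples show that none of the classical conditions characterizes learnability. The empty set is added to each class.

**Proposition 3.1.**

1. *Let $\mu$ be uniform on $[0,1]^2$ and let $\mathcal C$ consist of the finite chains for the coordinatewise order. Then $\Delta_n=O(n^{-1/2})$. Yet every learner with values in $\mathcal C$ has arbitrarily small expected power for some $P$ with $\pi_0(P)=1$.*
2. *Let $\mathcal C$ consist of independent events $C_j$, $j\ge2$, with $\mu(C_j)=1/j$. Then $\Delta_n=O(\sqrt{\log n/n})$. Yet $\mathcal C$ has infinite VC dimension, and no finite family of sets of measure less than one contains a superset of every $C_j$.*
3. *Let $\mu$ be uniform on $[0,1]$ and let $\mathcal C$ consist of the finite sets. All $L^1(\mu)$ covering numbers equal one, yet $\Delta_n=1$.*

The first example rules out every proper learner, and the second rules out a reduction to finitely many brackets. Our learner instead adds artificial null points to the data. It flags $x$ according to how much $x$ would increase the value of the resulting optimization problem. Its size is controlled by the exchangeability of $x$ with the artificial points. Its power is controlled by a telescoping sum, so no uniform convergence under $P$ is needed.

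Several ingredients have precedents.

- Prediction from increments of a randomized potential is standard in online learning (Rakhlin et al., 2012).
- Haghtalab et al. (2022) and Block et al. (2022) perturb with artificial samples when the data have bounded density with respect to $\mu$.
- Goldwasser et al. (2020) and Goel et al. (2023) handle arbitrary test points for VC classes by abstaining.
- Gollakota et al. (2023) characterize a different task, testable learning, by Rademacher complexity. Like ours, their lower bound uses an empirical measure as a hard distribution.
- One-sided uniform convergence characterizes strict consistency of empirical risk minimization (Vapnik and Chervonenkis, 1991). There it is required under the law of the data.

### 3.2 The perturbed classifier

Fix a level $\alpha$ and an integer $m\ge1$. For $x_1,\dots,x_t\in\mathcal X$, define

$$
\Phi(x_1,\dots,x_t)=\mathbb E\sup_{C\in\mathcal C_\alpha}\Big[\sum_{s=1}^t\mathbf 1_C(x_s)+m\big(\mu_m(C)-\mu(C)\big)\Big].
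$$

After seeing $x_1,\dots,x_{t-1}$, form the test

$$
\psi_t(x)=\Phi(x_1,\dots,x_{t-1},x)-\Phi(x_1,\dots,x_{t-1}). \tag{3.1}
$$

An extra point raises the supremum by an amount between $0$ and $1$, so $\psi_t$ is indeed a test. The *perturbed classifier* is $\hat\psi=n^{-1}\sum_{t=1}^n\psi_t$, computed along $X_1,\dots,X_n$.

For guarantees in expectation, it is enough to use one random index $t$ and one draw of $Y_1,\dots,Y_m$. A prediction then requires two maximizations over $\mathcal C_\alpha$.

## 4 Performance bounds

### 4.1 Control of the size

The bound on the size holds whatever the data are.

**Theorem 4.1.** *For every $t$ and all $x_1,\dots,x_{t-1}$, the test (3.1) satisfies*

$$
\mu\psi_t\le a_m(\alpha)\le\alpha+\Delta_m .
$$

### 4.2 Joint control of size and power

**Theorem 4.2.** *Let $D=m\min\{\Delta_m,a_m(\alpha)\}$. For every sequence $x_1,\dots,x_n$,*

$$
\sum_{t=1}^n\psi_t(x_t)\ge\sup_{C\in\mathcal C_\alpha}\sum_{t=1}^n\mathbf 1_C(x_t)-D. \tag{4.1}
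$$

*Consequently, for every $P$ we have $\mathbb E\,P\hat\psi\ge\pi_\alpha(P)-D/n$. Moreover, with probability at least $1-\delta$,*

$$
P\hat\psi\ge\pi_\alpha(P)-\frac Dn-\sqrt{\frac{2\log(1/\delta)}n}. \tag{4.2}
$$

The tolerance on the size can be removed. In a convex problem with a strictly feasible point, tightening the constraint has a proportional cost (Rigollet and Tong, 2011, Proposition 4.1). Here that point is the zero test. For $\alpha>0$ and $m=n$, the test $\alpha\hat\psi/(\alpha+\Delta_n)$ has size at most $\alpha$, and it gives

$$
R_n(\alpha,\alpha)\le(1+1/\alpha)\,\Delta_n. \tag{4.3}
$$

### 4.3 Matching lower bounds

The following is our main result.

**Theorem 4.3.** *For every class $\mathcal C$, every null $\mu$ and every $n\ge2$,*

$$
\varepsilon_n\ \le\ \Delta_n\ \le\ K\Big(\varepsilon_n\log n+\sqrt{\frac{\log n}{n}}\Big).
$$

*In particular, $(\mathcal C,\mu)$ is learnable if and only if $\Delta_n\to0$.*

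Some additive term is needed. For the nested intervals $[0,u]$ under the uniform law, $\varepsilon_n=0$ while $\Delta_n$ is of order $n^{-1/2}$. The condition is also strictly weaker than the Glivenko–Cantelli property, since the complements of finite sets have $\Delta_n=0$ under the same law.

For every integer $q\ge1$, rounding the level up gives $\varepsilon_n\le1/q+\max_{1\le i\le q}R_n(i/q,i/q)$. With (4.3), this shows that $\Delta_n\to0$ is also necessary and sufficient for learning with exact control at every positive level.

Theorem 4.3 improves rates even when brackets exist. Suppose the $L^1(\mu)$ bracketing entropy at scale $r$ is $O(r^{-\rho})$. Standard chaining gives $\Delta_n=O(n^{-1/2})$ for $\rho<1$ and $\Delta_n=O(n^{-1/(1+\rho)})$ for $\rho>1$. These rates now hold for every $P$, whereas a union bound over the upper brackets gives only $n^{-1/(2+\rho)}$. For convex subsets of $[0,1]^d$, $d\ge2$, one has $\rho=(d-1)/2$ (see Dudley, 1999).

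For a hard budget, the limiting risk can be computed exactly, and $\kappa$ plays the role of a dimension.

**Theorem 4.4.** *Let $\alpha\in[0,1]$ and $\beta>0$.*

1. *With the convention $\beta/0=\infty$,*
$$
\lim_{n\to\infty}R_n(\alpha,\beta)=\Big(1-\frac{\beta}{a(\alpha)}\Big)_+ .
$$
2. *We always have $R_n(\alpha,\beta)\le\kappa(\alpha,\beta)/n$. If $\beta<1/16$ and $\kappa(\alpha,16\beta)\ge24\log(1/\beta)$, then*
$$
R_n(\alpha,\beta)\ge\min\Big\{\frac14,\ \frac{\kappa(\alpha,16\beta)}{48\,n\log(1/\beta)}\Big\}.
$$

*Both lower bounds hold for every $n$, even if $P$ is known to be supported on a member of $\mathcal C_\alpha$.*

Only $\log(1/\beta)$ is lost in part 2. It therefore remains informative when volumes are exponentially small in the dimension.

### 4.4 Other sampling schemes

Suppose that an arbitrary sequence $x_1,\dots,x_n$ is revealed one point at a time, and that $\psi_t$ must be chosen before $x_t$ is seen. Let $\varepsilon_n^{\rm seq}$ be the infimum of all $\varepsilon\ge0$ such that, at every level, some strategy satisfies on every sequence

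$$
\frac1n\sum_t\mathbb E\,\mu\psi_t\le\alpha+\varepsilon,\qquad
\frac1n\sum_t\mathbb E\,\psi_t(x_t)\ge\sup_{C\in\mathcal C_\alpha}\frac1n\sum_t\mathbf 1_C(x_t)-\varepsilon .
$$

**Corollary 4.1.** *For $n\ge2$, we have $\ \Delta_n/2-\sqrt{\log n/n}\le\varepsilon_n^{\rm seq}\le\Delta_n$.*

Online and statistical learnability thus coincide here, in contrast with ordinary classification.

Next, suppose that $\mu$ is available only through a sample. Put $\bar\Delta_n=\mathbb E\sup_{C\in\mathcal C}|\mu_n(C)-\mu(C)|$.

**Corollary 4.2.** *There is a procedure that uses only $\mathcal C$, $\alpha$, $2n$ observations from $\mu$ and $n$ independent observations from $P$, such that for all $\mu$ and $P$,*

$$
\mathbb E\,\mu\psi\le\alpha+2\bar\Delta_n+\sqrt{\frac{\log n}{2n}},\qquad
\mathbb E\,P\psi\ge\pi_\alpha(P)-3\bar\Delta_n-\frac1n .
$$

## 5 Minimum volume sets

Assume now that $\mu$ is atomless, and regard it as a normalized volume. The smallest volume with which $\mathcal C$ reaches coverage $p$ is

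$$
V_P(p)=\inf\{\mu(C):C\in\mathcal C,\ P(C)\ge p\},\qquad \inf\emptyset=\infty .
$$

Following Gao et al. (2025a), we allow a small slack in coverage and compare volumes multiplicatively. We say that $\mathcal C$ *admits the ratio* $\Gamma\ge1$ if the following holds. For all $\gamma,\delta,v\in(0,1)$, there are a sample size and a procedure that, for every $P$ and every given $p\in(0,1-\gamma]$, returns with probability at least $1-\delta$ a set $S$ with

$$
P(S)\ge p,\qquad \mu(S)\le\Gamma\max\{V_P(p+\gamma),v\}. \tag{5.1}
$$

**Theorem 5.1.** *The class $\mathcal C$ admits the ratio $\Gamma\ge1$ if and only if*

$$
\Gamma\ \ge\ \sup_{0<\alpha\le1}\frac{a(\alpha)}{\alpha}.
$$

Every threshold $\Gamma_0\ge1$ occurs. Take the finite unions of closed subintervals of $[0,1]$ that fill at least a fraction $1/\Gamma_0$ of their convex hull. Under the uniform law, $a(\alpha)=\min\{1,\Gamma_0\alpha\}$.

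Gao et al. (2025a,b) work with Lebesgue measure on $\mathbb R^d$ and have no floor $v$. The next statement gives the optimal ratio in their model for any scale- and translation-invariant class of bounded eccentricity. Balls, and ellipsoids or convex bodies of bounded condition number, are of this kind.

**Corollary 5.1.** *Let $\mathcal C$ be a nonempty class of subsets of $\mathbb R^d$ with positive finite volume, invariant under translations and dilations. Suppose that $\operatorname{diam}(C)\le b\operatorname{vol}(C)^{1/d}$ for all $C\in\mathcal C$. Let $B$ be the closed ball of radius $b$ at the origin, let $\mu$ be uniform on $B$, and put*

$$
\mathcal G=\{C\in\mathcal C:C\subset B,\ \operatorname{vol}(C)\le1\},\qquad
\Gamma^*=\operatorname{vol}(B)\lim_{m\to\infty}\mathbb E\sup_{C\in\mathcal G}\mu_m(C).
$$

*Then (5.1), with Lebesgue measure throughout and $v=0$, is achievable for all $\gamma$ and $\delta$ if and only if $\Gamma\ge\Gamma^*$.*

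These results concern sample size, and the maximizations in (3.1) may be computationally hard. We also do not know whether the factor $\log n$ multiplying $\varepsilon_n$ in Theorem 4.3 is necessary.

## 6 Appendix

The lower bounds use two lemmas, which are stated and proved in Section 6.7.

### 6.1 Proof of Proposition 3.1

(1) All members of $\mathcal C$ are null sets. The probability that the sample contains a chain of length $\ell$ is at most $\binom n\ell/\ell!\le(e^2n/\ell^2)^\ell$. Taking $\ell=\lceil2e\sqrt n\rceil$ gives $\Delta_n\le\ell/n+4^{-\ell}$.

Now draw one uniform point in each square $[(i-1)/N,i/N]^2$, $1\le i\le N$, and let $P$ be uniform on these points. They form a chain, so $\pi_0(P)=1$. A finite set computed from the sample almost surely misses every unobserved atom. Its power is therefore at most $n/N$ on average over $P$, and $N$ is arbitrary.

(2) By Hoeffding's maximal inequality, the sets with $j\le n^3$ contribute $O(\sqrt{\log n/n})$. The probability that some other set contains two sample points is at most $n^2\sum_{j>n^3}j^{-2}\le1/n$. These other sets thus contribute at most $2/n$.

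Independence makes the dual VC dimension infinite, and hence the VC dimension too. If each $C_j$ lies in one of finitely many sets, then one of these sets contains a subfamily with $\sum1/j=\infty$. It has measure one by the Borel–Cantelli lemma.

(3) All members are null sets, and the sample itself is a member. ∎

### 6.2 Proofs of Theorems 4.1 and 4.2

Let $\mathcal G$ be a nonempty class and let $g:\mathcal G\to\mathbb R$ be bounded. Define

$$
M=\sup_{C\in\mathcal G}\Big[g(C)+\sum_{i=1}^{m+1}\mathbf 1_C(Y_i)\Big],
$$

and let $M_j$ be the same supremum with $Y_j$ omitted. If $C$ attains $M$ up to $\eta>0$, then $M-M_j\le\mathbf 1_C(Y_j)+\eta$ for every $j$. Summing over $j$ and letting $\eta\to0$ gives

$$
\sum_{j=1}^{m+1}(M-M_j)\le(m+1)\sup_{C\in\mathcal G}\mu_{m+1}(C).
$$

By exchangeability,

$$
\mathbb E(M-M_{m+1})\le\mathbb E\sup_{C\in\mathcal G}\mu_{m+1}(C)\le\mathbb E\sup_{C\in\mathcal G}\mu_m(C). \tag{6.1}
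$$

Take $\mathcal G=\mathcal C_\alpha$ and $g(C)=\sum_{s<t}\mathbf 1_C(x_s)-m\mu(C)$. The left side of (6.1) is then $\mathbb E\psi_t(Y_{m+1})=\mu\psi_t$. This proves Theorem 4.1.

Next, by telescoping,

$$
\sum_{t=1}^n\psi_t(x_t)=\Phi(x_1,\dots,x_n)-\Phi(\emptyset).
$$

The perturbation is centered for each $C$, so $\Phi(x_1,\dots,x_n)\ge\sum_t\mathbf 1_C(x_t)$ for all $C\in\mathcal C_\alpha$. Also $\Phi(\emptyset)\le D$. This proves (4.1). The bound in expectation follows because $\psi_t$ is independent of $X_t$.

For a fixed $C\in\mathcal C_\alpha$, the variables $(\psi_t-\mathbf 1_C)(X_t)-P(\psi_t-\mathbf 1_C)$ are martingale differences with conditional range at most $2$. By the Azuma–Hoeffding inequality, their sum is at most $\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$. With (4.1), this gives (4.2) with $P(C)$ in place of $\pi_\alpha(P)$. Finally, let $P(C)$ increase to $\pi_\alpha(P)$. ∎

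### 6.3 Proof of Theorem 4.3

Theorems 4.1 and 4.2 with $m=n$ give $\varepsilon_n\le\Delta_n$.

For the converse, put $\varepsilon=\varepsilon_n+1/n$. At every level there is a learner satisfying (2.1). Since $\Delta_n\le1$, we may assume $\varepsilon\le1/1280$. Let $r_j=2^{-j}$, and choose $J$ with $80\varepsilon\le r_J<160\varepsilon$. Then $r_J\le1/8$ and $J\le\log_2n$. Distances between sets are measured by $\mu(C\triangle C')$.

We use the learners twice. Alternatives with a density control $\mathcal C$ down to the scale $r_J$. Alternatives with atoms control it below that scale.

**Step 1: covering numbers.** We claim that, for $0\le j\le J$, the class $\mathcal C$ has an $r_j$-net $\mathcal N_j\subset\mathcal C$ with

$$
\log|\mathcal N_j|\le K\big(n\varepsilon^2/r_j+\log n\big). \tag{6.2}
$$

Split $\mathcal C$ into the groups $\{C:(i-1)/n<\mu(C)\le i/n\}$, $0\le i\le n$. Fix one group, and run the learner of level $i/n$. For $r\ge80\varepsilon$, put $\eta=80\varepsilon/r\le1$. For $C$ in the group, let $P_C$ have the density

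$$
f_C=\frac{1+\eta\mathbf 1_C}{1+\eta\mu(C)}
$$

with respect to $\mu$. Under $P_C$, the inequalities (2.1) give

$$
\mathbb E\,\mu\psi\le\mu(C)+2\varepsilon,\qquad
\mathbb E\big[\mu\psi+\eta\,\mu(\psi\mathbf 1_C)\big]\ge(1+\eta)\mu(C)-2\varepsilon .
$$

Hence $\eta\,\mathbb E\mu((1-\psi)\mathbf 1_C)\le4\varepsilon$, and

$$
\mathbb E\,\mu|\psi-\mathbf 1_C|
=\mathbb E\big[\mu\psi-\mu(C)+2\mu((1-\psi)\mathbf 1_C)\big]\le\frac{10\varepsilon}\eta=\frac r8 . \tag{6.3}
$$

All the densities $f_C$ take values in $[1/(1+\eta),1+\eta]$, an interval of length at most $2\eta$. Therefore

$$
\mathrm{KL}(P_C\|P_{C'})+\mathrm{KL}(P_{C'}\|P_C)
=\log(1+\eta)\int(f_C-f_{C'})(\mathbf 1_C-\mathbf 1_{C'})\,d\mu
\le2\eta^2\mu(C\triangle C').
$$

Consider $N$ members of the group with pairwise distances in $(r,4r]$. By (6.3) and Markov's inequality, the member nearest to $\psi$ in $L^1(\mu)$ is the true one with probability at least $3/4$. Fano's inequality gives $\frac34\log N\le8n\eta^2r+\log2$, and so

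$$
\log N\le Kn\varepsilon^2/r+1 .
$$

We pass from local to global entropy in the standard way (see Yang and Barron, 1999). A single set is an $r_0$-net of the group. Given an $r_{j-1}$-net, replace each of its balls by a maximal subset with pairwise distances greater than $r_j$. This produces an $r_j$-net. Summing the last bound over the scales and taking the union over the $n+1$ groups proves (6.2).

**Step 2: chaining down to $r_J$.** Take $\mathcal N_0$ to be a single set, and link each member of $\mathcal N_j$ to a nearest member of $\mathcal N_{j-1}$. The difference of the two indicators is bounded by $1$ and has second moment at most $2r_j$. Bernstein's maximal inequality and (6.2) give

$$
\begin{aligned}
\mathbb E\max_{A\in\mathcal N_J}(\mu_n-\mu)(A)
&\le K\sum_{j=1}^J\Big(\sqrt{\frac{r_j\log|\mathcal N_j|}n}+\frac{\log|\mathcal N_j|}n\Big)\\
&\le K\sum_{j=1}^J\Big(\varepsilon+\sqrt{\frac{r_j\log n}n}+\frac{\log n}n\Big)
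\le K\Big(\varepsilon\log n+\sqrt{\frac{\log n}n}\Big).
\end{aligned}\tag{6.4}
$$

**Step 3: below the scale $r_J$.** Write $r=r_J$. For $A\in\mathcal N_J$, define

$$
Z_A=\sup\{n\mu_n(C\setminus A):C\in\mathcal C,\ \mu(C\triangle A)\le r\}.
$$

We claim that

$$
\mathbb EZ_A\le Kn\varepsilon\log n. \tag{6.5}
$$

Since $n\varepsilon\ge1$, we may assume that $k=\mathbb EZ_A/2\ge4$. Lemma 6.1 then gives $\mathbb P(Z_A\ge k)\ge1/2$. Condition on this event, and write $\mathbb E'$ for the conditional expectation.

Let $I=\{i\le n:Y_i\in C\setminus A\}$ for a set $C$ attaining $Z_A$. Ties between index sets are broken lexicographically. Let $U$ be the empirical measure of $(Y_i)_{i\in I}$, draw $x_0$ from $U$, and put

$$
P=\tfrac12\,\mu(\,\cdot\cap A)+4r\,U+\big(1-4r-\tfrac12\mu(A)\big)\delta_{x_0}.
$$

Run the learner of level $\alpha=\min\{1,\mu(A)+r\}$ on $P$. We have $C\in\mathcal C_\alpha$ and $P(C)\ge1-r/2$. Thus (2.1) yields $\mathbb E'P(1-\psi)\le r/2+\varepsilon\le r$. Each component of $P$ contributes a nonnegative amount, so

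$$
\mathbb E'U\psi\ge\tfrac34,\qquad \mathbb E'\mu((1-\psi)\mathbf 1_A)\le2r .
$$

The learner therefore spends almost all of its size on $A$. Indeed, the test $\psi'=\psi\mathbf 1_{A^c}$ satisfies

$$
\mathbb E'\mu\psi'=\mathbb E'\mu\psi-\mu(A)+\mathbb E'\mu((1-\psi)\mathbf 1_A)\le r+\varepsilon+2r\le4r .
$$

Also $U\psi'=U\psi$, because $U(A)=0$.

The mixture weights of $P$ are deterministic. Hence the sample, together with $x_0$, can be generated from $s$ draws from $U$ and independent randomness, with $\mathbb Es=1+4rn$. Lemma 6.2, applied to $\psi'$ with $m=n$ and $\lambda=1$, gives

$$
\tfrac34k\le8rn+(1+4rn)\log(en/k)+\log2 .
$$

Since $k\ge4$ and $80\le rn\le160\varepsilon n$, this proves (6.5).

**Step 4: conclusion.** By Jensen's inequality, Lemma 6.1, (6.2) and (6.5),

$$
\mathbb E\max_{A\in\mathcal N_J}Z_A\le\log\sum_{A\in\mathcal N_J}\mathbb Ee^{Z_A}
\le\log|\mathcal N_J|+(e-1)\max_A\mathbb EZ_A\le Kn\varepsilon\log n. \tag{6.6}
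$$

Every $C\in\mathcal C$ is within $r$ of some $A\in\mathcal N_J$, and then

$$
(\mu_n-\mu)(C)\le(\mu_n-\mu)(A)+Z_A/n+r .
$$

Combining (6.4) and (6.6) gives $\Delta_n\le K(\varepsilon\log n+\sqrt{\log n/n})$. Substituting $\varepsilon=\varepsilon_n+1/n$ proves the stated inequality.

It remains to show that $\varepsilon_n\to0$ implies $\Delta_n\to0$, even when $\varepsilon_n$ decays more slowly than $1/\log n$. Fix $n$, $\alpha$ and $\varepsilon>\varepsilon_n$, and run the learner of level $\alpha$ on $P=\mu_m$. It observes at most $n$ of the $Y_i$, and the others are independent of its output. Hence

$$
a_m(\alpha)-\varepsilon\le\mathbb E\,\mu_m\psi\le\mathbb E\,\mu\psi+n/m\le\alpha+\varepsilon+n/m .
$$

On the other hand, rounding $\mu(C)$ up to the grid $\{1/m,\dots,1\}$ gives

$$
\begin{aligned}
\Delta_m&\le\frac1m+\mathbb E\max_{1\le i\le m}\Big(\sup_{C\in\mathcal C_{i/m}}\mu_m(C)-\frac im\Big)\\
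&\le\frac1m+\sup_\alpha\big(a_m(\alpha)-\alpha\big)+\sqrt{\frac{\log m}{2m}} .
\end{aligned}\tag{6.7}
$$

The last step holds because each inner supremum has bounded differences $1/m$, and is therefore sub-Gaussian with variance proxy $1/(4m)$. Letting $m\to\infty$ yields $\lim_m\Delta_m\le2\varepsilon_n$ for every $n$. ∎

### 6.4 Proof of Theorem 4.4

The test $\min\{1,\beta/a_m(\alpha)\}\,\hat\psi$ has size at most $\beta$. By Theorem 4.2,

$$
R_n(\alpha,\beta)\le\Big(1-\frac\beta{a_m(\alpha)}\Big)_++\frac{m\,a_m(\alpha)}n. \tag{6.8}
$$

Letting $n\to\infty$ and then $m\to\infty$ gives the upper bound in part 1. Choosing the first $m$ with $a_m(\alpha)\le\beta$ gives the upper bound in part 2.

For the lower bounds, let $Z=m\sup_{C\in\mathcal C_\alpha}\mu_m(C)$. Let $I$ index the points captured by a maximizer, and let $U$ be their empirical measure. Then $U$ is supported on a member of $\mathcal C_\alpha$. Fix a learner with $\mu\psi\le\beta$.

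(1) Assume $a=a(\alpha)>\beta$, and fix $\theta\in(0,a)$. We have $\mathbb EZ\ge am$, and $\operatorname{Var}Z\le m$ by Lemma 6.1. Thus, for large $m$, the value $k=(a-\theta)m$ satisfies $\mathbb P(Z\ge k)\ge1/2$. Take $P=U$. Lemma 6.2 with $s=n$ gives

$$
\mathbb E'U\psi\le\frac{(1+\lambda)\beta}{a-\theta}+\frac{n\log(e/(a-\theta))+\log2}{\lambda(a-\theta)m}.
$$

For some realization of $U$, the expected power is at most this average. Let $m\to\infty$, and then $\lambda,\theta\to0$. This gives $R_n(\alpha,\beta)\ge1-\beta/a$.

(2) Write $\kappa=\kappa(\alpha,16\beta)$ and $L=\log(1/\beta)$. Suppose first that $\kappa<\infty$. Put $m=\kappa/(16\beta)-1$ and $k=8\beta m$. Then

$$
k\ge(\kappa-1)/2\ge\kappa/3\ge8L .
$$

By the definition of $\kappa$, we have $a_m(\alpha)>16\beta$, so $\mathbb EZ>2k\ge8$. Lemma 6.1 gives $\mathbb P(Z\ge k)\ge1/2$.

Draw $x_0$ from $U$, and put $P=(1-w)\delta_{x_0}+wU$ with $w=\min\{1,k/(4nL)\}$. The sample can be generated from $s$ draws from $U$, where $\mathbb Es=1+wn$. Since $\log(em/k)\le L$ and $\log2\le L$, Lemma 6.2 with $\lambda=1$ gives

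$$
\mathbb E'U\psi\le\frac{2m\beta}k+\frac{2L}k+\frac{wnL}k\le\frac34 .
$$

Hence $\mathbb E'(1-P\psi)\ge w/4\ge\min\{1/4,\kappa/(48nL)\}$, while $\pi_\alpha(P)=1$.

If $\kappa=\infty$, the same argument applies with $m$ arbitrarily large and gives $1/4$. ∎

### 6.5 Proofs of Corollaries 4.1 and 4.2

The upper bound in Corollary 4.1 is Theorem 4.1 together with (4.1), for $m=n$. For the lower bound, take $x_t=Y_t$. Then $\mathbb E\psi_t(Y_t)=\mathbb E\mu\psi_t$, so $a_n(\alpha)-\alpha\le2\varepsilon_n^{\rm seq}$ for every $\alpha$. Now apply (6.7) with $m=n$.

For Corollary 4.2, let $\mu_n$ and $\mu_n'$ be the empirical measures of the two halves of the null sample. Put $\tau=\sqrt{\log n/(2n)}$ and $\mathcal G=\{C\in\mathcal C:\mu_n'(C)\le\alpha+\tau\}$. Define $\psi_t$ as in (3.1), with $\Phi$ replaced by

$$
\sup_{C\in\mathcal G}\Big[\sum_{s\le t}\mathbf 1_C(x_s)+n\big(\mu_n(C)-\mu_n'(C)\big)\Big].
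$$

Return the average $\psi$ of these tests. Conditionally on the $X_t$ and on $\mu_n'$, inequality (6.1) applies. It gives

$$
\mathbb E\,\mu\psi\le\mathbb E\sup_{C\in\mathcal G}\mu_n(C)\le\alpha+\tau+2\bar\Delta_n .
$$

Fix $C\in\mathcal C_\alpha$. By Hoeffding's inequality, $C\in\mathcal G$ with probability at least $1-1/n$. On this event, which depends only on $\mu_n'$, telescoping gives

$$
\frac1n\sum_t\psi_t(X_t)\ge\frac1n\sum_t\mathbf 1_C(X_t)+(\mu_n-\mu_n')(C)-\sup_{C'\in\mathcal C}(\mu_n-\mu_n')(C').
$$

Multiply by the indicator of the event and take expectations. The three terms on the right contribute at least $P(C)-1/n$, $-\bar\Delta_n$ and $-2\bar\Delta_n$, respectively. The left side contributes at most $\mathbb EP\psi$. ∎

### 6.6 Proofs of Theorem 5.1 and Corollary 5.1

**Necessity.** Suppose that $\beta=\Gamma\alpha<a(\alpha)$. Run a procedure satisfying (5.1) with $v=\alpha$ and $p=1-\gamma$. Replace its output by $\emptyset$ whenever its measure exceeds $\beta$. If $P$ is supported on a member of $\mathcal C_\alpha$, the resulting learner has expected power at least $(1-\gamma)(1-\delta)$. For small $\gamma$ and $\delta$, this exceeds $\beta/a(\alpha)$ and contradicts Theorem 4.4.

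For the corollary, apply the same argument to $\mathcal G\cup\{\emptyset\}$ at level $1/\operatorname{vol}(B)$, after intersecting the output with $B$.

**From tests to sets.** Put $\theta=\gamma/8$ and $q=\lceil1/\theta\rceil$. Round a test $\psi$ down to a test $\tilde\psi$ whose values are multiples of $1/q$. Since $\mu$ is atomless, each level set $\{\tilde\psi=\ell/q\}$ splits into $q$ parts of equal measure. For $1\le i\le q$, let $S_i$ take from this level set the parts $i+1,\dots,i+\ell$ modulo $q$.

Each $S_i$ has measure $\mu\tilde\psi\le\mu\psi$, and the average of their indicators is $\tilde\psi$. So one of them has probability at least $P\psi-\theta$.

Apply this to the scaled test in (6.8), and use (4.2) with $m$ and then $n$ large. We obtain $q$ sets of measure at most $\beta$. With any prescribed confidence, one of them satisfies

$$
P(S)\ge\pi_\alpha(P)-\big(1-\beta/a(\alpha)\big)_+-2\theta. \tag{6.9}
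$$

The required sample size does not depend on $P$.

**Selection.** It suffices to build a list, of length bounded independently of $P$, that contains a set of the required volume with coverage at least $p+\gamma/2$. Indeed, add the whole space to the list, and estimate all coverages within $\gamma/4$ on a fresh sample. The smallest set with estimated coverage at least $p+\gamma/4$ then satisfies (5.1). If $V=V_P(p+\gamma)$ is infinite, the whole space already qualifies, so assume $V<\infty$.

**Sufficiency in Theorem 5.1.** For each $u=v(1+\theta)^i\le1$, $i\ge0$, list the sets given by (6.9) with $\alpha=\min\{1,(1+\theta)u\}$ and $\beta=\Gamma u$. By assumption, $\beta/a(\alpha)\ge1-\theta$.

For one of these values, $u\le\max\{V,v\}<(1+\theta)u$, and then $\pi_\alpha(P)\ge p+\gamma$. One of the corresponding sets has coverage at least $p+\gamma-3\theta$ and measure at most $\Gamma\max\{V,v\}$.

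**Sufficiency in Corollary 5.1.** A member of $\mathcal C$ of unit volume that contains the origin belongs to $\mathcal G$. Hence $\Gamma\ge\Gamma^*\ge1$.

Draw a preliminary sample. Let $\hat r$ be the radius of the smallest closed ball that is centered at a sample point and contains at least a fraction $p+3\gamma/4$ of the sample. Balls have finite VC dimension, so this ball has coverage at least $p+\gamma/2$ with high probability. Put it on the list.

Any fixed $C$ with $P(C)\ge p+\gamma$ contains such a fraction with high probability, and then $\hat r\le\operatorname{diam}(C)$. Letting $\operatorname{vol}(C)$ decrease to $V$ gives $\hat r\le bV^{1/d}$ with the same confidence. If the listed ball has volume at most $\Gamma V$, we are done. Otherwise,

$$
0<(\hat r/b)^d\le V\le\operatorname{vol}(B)\,(\hat r/b)^d .
$$

Consider every preliminary sample point $x$ and every $u=(\hat r/b)^d(1+\theta)^i$ in this range. Their number is bounded independently of $P$. Put $w=(1+\theta)^2u$. On a new sample, apply (6.9) to the image of $(\mathcal G\cup\{\emptyset\},\mu)$ under $z\mapsto x+w^{1/d}z$, with

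$$
\alpha=\frac1{\operatorname{vol}(B)},\qquad \beta=\frac{\Gamma u}{w\operatorname{vol}(B)}.
$$

The tests vanish outside the image of $B$, so the resulting sets have volume at most $\Gamma u$. Moreover, $\beta/a(\alpha)=\Gamma u/(\Gamma^*w)\ge1-2\theta$.

Fix in advance a set $C^*\in\mathcal C$ with $P(C^*)\ge p+\gamma$ and $\operatorname{vol}(C^*)\le(1+\theta)V$. With high probability it contains a preliminary sample point $x$. Choose $u$ with $u\le V<(1+\theta)u$. Then $\operatorname{vol}(C^*)\le w$ and $\operatorname{diam}(C^*)\le bw^{1/d}$, so $C^*$ belongs to the corresponding image of $\mathcal G$. One listed set therefore has volume at most $\Gamma V$ and coverage at least $p+\gamma-4\theta=p+\gamma/2$. ∎

### 6.7 Technical lemmas on null samples

**Lemma 6.1.** *Let $Z=\sup_{C\in\mathcal G}\sum_{i=1}^m\mathbf 1_C(Y_i)$ for a nonempty class $\mathcal G$. Then $\operatorname{Var}Z\le\mathbb EZ$ and $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$. If $\mathbb EZ\ge8$, then $\mathbb P(Z\ge\mathbb EZ/2)\ge1/2$.*

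*Proof.* Let $Z_i$ be the supremum with $Y_i$ omitted. As in Section 6.2, $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Thus $Z$ is self-bounding. Such variables satisfy $\operatorname{Var}Z\le\mathbb EZ$ and

$$
\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(e^\lambda-\lambda-1)\,\mathbb EZ
$$

(Boucheron et al., 2013, Corollary 3.7 and Theorem 6.12). Take $\lambda=1$ for the second claim. The third is Chebyshev's inequality. ∎

The next lemma says that a few points from a subset of a null sample do not suffice to cover that subset cheaply, however the subset was selected.

**Lemma 6.2.** *Let $I\subset\{1,\dots,m\}$ be a function of $Y_1,\dots,Y_m$, and suppose that $\mathbb P(|I|\ge k)\ge1/2$ for some $k>0$. Let $\mathbb E'$ denote expectation conditional on this event, and let $U=|I|^{-1}\sum_{i\in I}\delta_{Y_i}$. Let $\xi$ be independent of the $Y_i$, and let $\psi$ be a test determined by $\xi$ and by $s=s(\xi)$ independent draws from $U$. Then, for $0<\lambda\le1$,*

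$$
k\,\mathbb E'U\psi\le(1+\lambda)\,m\,\mathbb E'\mu\psi+\frac{\mathbb Es\cdot\log(em/k)+\log2}{\lambda}.
$$

*Proof.* The bound is affine in $s$, so we may condition on $\xi$. For $j\in\{1,\dots,m\}^s$, let $\psi_j$ be the test computed from $Y_{j_1},\dots,Y_{j_s}$. Put

$$
W_j=\lambda\sum_{i\notin\{j_1,\dots,j_s\}}\psi_j(Y_i)-(e^\lambda-1)\,m\,\mu\psi_j .
$$

The points in the sum are independent of $\psi_j$. Since $e^{\lambda u}\le1+(e^\lambda-1)u$ on $[0,1]$, we have $\mathbb Ee^{W_j}\le1$.

The tuple $\hat\jmath$ of drawn indices is uniform on $I^s$. Given the $Y_i$, on the event $|I|\ge k$, it takes each value with probability at most $k^{-s}$. Hence

$$
\mathbb E'e^{W_{\hat\jmath}}\le2k^{-s}\sum_j\mathbb Ee^{W_j}\le2(m/k)^s .
$$

Jensen's inequality gives $\mathbb E'W_{\hat\jmath}\le s\log(m/k)+\log2$. Finally,

$$
k\,U\psi\le\sum_{i=1}^m\psi(Y_i)\le s+\frac{W_{\hat\jmath}}\lambda+\frac{e^\lambda-1}\lambda\,m\,\mu\psi .
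$$

The result follows from $s\le s/\lambda$ and $(e^\lambda-1)/\lambda\le1+\lambda$. ∎
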